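# Combining Quantile Levels Changes the Minimax Coverage Rate in Sparse Wavelet Regression with Multiple Functional Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quantile regression of a scalar response on scalar covariates and many functional predictors whose slopes are sparse in a wavelet basis. Accuracy is measured by the mean squared error of conditional coverage. Suppose the model holds at $K$ equally spaced levels, with nothing else assumed about the design or the errors. We construct an estimator whose error, averaged over the levels, is at most of order $H/n+K^{-1}\sqrt{H/n}$, where $H$ is the complexity of the sparse group class. A minimax lower bound matches this up to constants when the wavelet dictionary is polynomially larger than the support and the number of scalar covariates lies between one and the sparsity. The rate thus moves from $\sqrt{H/n}$ for fixed $K$ to $H/n$ once $K\ge\sqrt{n/H}$. A prescribed level costs at most a further factor $\log(2K)$. The key step is an identity for check losses on pooled ranks, which replaces the usual density lower bound. This estimator is not computationally efficient. For the non-sparse model we give a polynomial-time estimator with the corresponding rate up to logarithms. It needs upper bounds on the covariates, the coefficients and the conditional density, which enter only logarithmically.

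*Keywords:* Functional data analysis; Composite quantile regression; Conditional coverage; Heteroscedasticity; Minimax rate; Sparse group structure

## 1 Introduction

In functional data analysis the recorded objects are curves or images, and a basic task is to relate them to a scalar outcome. The usual starting point is

$$y=\alpha+\int_0^1x(t)\beta(t)\,dt+\varepsilon ,$$

with the slope expanded in splines, principal components or wavelets. Wavelets suit slopes with local features, which they represent by few coefficients (Zhao et al., 2012).

Quantile regression (Koenker and Bassett, 1978) was brought to this setting to cope with heavy tails and unequal dispersion (Cardot et al., 2005; Kato, 2012). With $m$ curves $\boldsymbol x=(x_1,\dots,x_m)^T$ and $q$ scalar covariates $\boldsymbol u$, the model is

$$Q_\tau(y\mid \boldsymbol u,\boldsymbol x)=\alpha_\tau+\int_0^1\boldsymbol x^T(t)\boldsymbol\beta_\tau(t)\,dt+\boldsymbol u^T\boldsymbol\gamma_\tau .\tag{1}$$

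Yu et al. (2017) fitted (1) with $N$ wavelets per curve and a sparse group lasso penalty. Following Zou and Yuan (2008), they combined $K$ levels to gain efficiency, and they stated a squared error of order $N/n$ plus an approximation term.

That theory does not cover the situations that motivate the model. The errors are identically distributed, with a density bounded away from zero. The design vectors are bounded and their Gram matrix has eigenvalues bounded below. Taking traces shows that the two design conditions cannot both hold as $N$ grows.

In this article we ask what can be learned from (1) alone, and what is gained when it holds at many levels. Without further conditions the slopes need not be identifiable. It still makes sense to ask that a fitted $\tau$-quantile have conditional probability close to $\tau$ below it, and we measure accuracy by the mean square of this discrepancy.

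If the conditional density is at most $L$, this error is at most $2L$ times the excess check risk (Kiyani et al., 2024). That leads to bounds of order $n^{-1/2}$ with a constant proportional to $L$. The usual bounds of order $n^{-1}$ add a density lower bound or a margin condition (Belloni and Chernozhukov, 2011; Steinwart and Christmann, 2011). So do the fast rates for level-by-level aggregation in Berrisch and Ziel (2023), and a density lower bound also appears in the recent quantile bounds of Chai et al. (2026). Weighting by an estimated density is classical (Newey and Powell, 1990; Koenker and Zhao, 1994) and has lately been proposed for conditional coverage (*Colorful Pinball*, 2025). We know of no published result that gives the dependence on $K$, or a coverage rate of order $n^{-1}$ free of density conditions.

This paper makes four contributions. First, we prove an oracle inequality, valid for every distribution, for an estimator that adapts to sparsity among and within the curves. Second, we show that the minimax error averaged over the levels has the form

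$$\frac Hn+\frac1K\sqrt{\frac Hn},$$

where $H$ is the sparse group complexity. The values of $H$ in the upper and lower bounds differ by an additive term, given in Theorem 3.2. In classical composite quantile regression, extra levels improve a constant; here they improve the rate. Third, we obtain the same bound at every prescribed level, up to a factor $\log(2K)$. Fourth, for the non-sparse model with bounded covariates, coefficients and density, we attain the rate up to logarithms in polynomial time. For $K=1$ a median-splitting argument of a familiar kind suffices, and we claim no novelty for that case.

Section 2 defines the estimator and Section 3 states the results. Section 4 gives the polynomial-time algorithm, and Section 5 compares it with check loss minimization in an example. Section 6 lists open problems. The proofs are in the Appendix.

## 2 Wavelet-based Rank Aggregation

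### 2.1 Some Background on Wavelets and Coverage

Let $\psi_1,\psi_2,\dots$ be an orthonormal wavelet basis of $L^2[0,1]$, ordered from coarse to fine. Put $v_{lj}=\int x_l\psi_j$ for $l\le m$ and $j\le N$. For curves recorded on a grid, discrete wavelet coefficients can be used instead. Write

$$X=(\boldsymbol u,\boldsymbol x),\qquad \boldsymbol a=(1,\boldsymbol u^T,\boldsymbol v^T)^T\in\mathbb R^d,\qquad d=1+q+mN .$$

For a set $S$ of pairs $(l,j)$, let $\mathcal L_S$ be the space of linear functions of $1$, $\boldsymbol u$ and $(v_{lj})_{(l,j)\in S}$. If $S$ has $s$ elements coming from $s_0$ curves, define

$$\operatorname{pen}(S)=s_0\log\frac{em}{s_0}+s\log\frac{es_0N}{s}+(1+q+s)\log(en).$$

The first two terms, read as zero for empty $S$, are the usual sparse group complexity (Cai et al., 2022).

Let $h=1/(K+1)$ and $\tau_k=kh$. With $F(z\mid X)=P(y\le z\mid X)$, the coverage error of a function $g$ at level $\tau_k$ and its mean square are

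$$\delta_k(g)=|F(g(X)\mid X)-\tau_k|,\qquad \mathcal R_k(g)=E_X\,\delta_k(g)^2 .$$

If the conditional density is at least $f_0$ within distance $w_0$ of the true quantile $Q_k$, then $\delta_k(g)\ge f_0\min(|g-Q_k|,w_0)$. In the regular case, therefore, our bounds are also prediction error bounds.

### 2.2 Model Estimation

We observe $2n$ independent copies of $(X,y)$. Half of them form a pilot sample. The others, $(X_i,y_i)$ for $i=1,\dots,n$, are processed in order.

**Step 1: candidates.** For each $S$, consider the patterns of indicators $1\{y\le g(X)\}$ that functions $g\in\mathcal L_S$ produce on the pilot sample. Let $\mathcal G_S$ contain one measurably chosen function for each pattern. Let $\mathcal G$ be the disjoint union of these sets, with prior $\pi(g)\propto e^{-2\operatorname{pen}(S)}$ for $g\in\mathcal G_S$.

**Step 2: pooled ranks.** A *window* is a set of $J$ consecutive levels. Inside a window we renumber the levels as $\tau_1<\dots<\tau_J$ and put $\tau_0=\tau_1-h$ and $\tau_{J+1}=\tau_J+h$. In this subsection the window consists of all $K$ levels.

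Each level carries a probability vector $p_{i,k}$ on $\mathcal G$, starting from $p_{1,k}=\pi$. Given a covariate value $X$, sort the candidates by $g(X)$ and lay them in that order along $(0,J]$. Candidate $g$ occupies a half-open interval of length $\sum_kp_{i,k}(g)$. For $b=1,\dots,J-1$ define:

- the *cut* $z_b$, the value $g(X)$ of the candidate whose interval contains $b$;
- $A_b(g)$, the fraction of the interval of $g$ that lies to the right of $b$.

Evaluate these at $X=X_i$, and update by

$$\ell_{i,k}(g)=h\sum_{b=1}^{J-1}\big(1\{y_i\le z_b\}-\tau_k\big)\big(A_b(g)-1\{b<k\}\big),\qquad p_{i+1,k}(g)\propto p_{i,k}(g)\,e^{-\ell_{i,k}(g)/2}.\tag{2}$$

Apart from ties and a term free of $g$, this is $h$ times the check loss after $y_i$ and $g(X_i)$ are replaced by their ranks among the cuts.

Monotone transformations of the check loss are well known (Ehm et al., 2016). So are exponential weights (Cesa-Bianchi and Lugosi, 2006), and forecasts chosen so that a total weight cannot grow (Vovk et al., 2005). Pooling the levels is akin to rearrangement (Chernozhukov et al., 2010). The new point is identity (7) below. For this choice of cuts, the mean loss summed over the levels dominates its second moment, whatever the response.

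**Step 3: medians.** Each level also carries a probability vector $w_{i,k}$ on pairs $(g,\lambda)$ with $\lambda\in\{j/(2n):1\le j\le n\}$, starting from $\pi(g)/n$. Given $X$, let $z_k^*$ be a median of the values $g(X)$ under the weights $\lambda w_{i,k}(g,\lambda)$, chosen among those values. Let $\chi(g)$ be the sign of $g(X)-z_k^*$. For ties, give $\chi$ the common value in $[-1,1]$ that makes $\sum_{g,\lambda}\lambda w_{i,k}(g,\lambda)\chi(g)=0$. At $X=X_i$, update by

$$w_{i+1,k}(g,\lambda)=w_{i,k}(g,\lambda)\big[1-\lambda\,(1\{y_i\le z_k^*\}-\tau_k)\,\chi(g)\big].\tag{3}$$

This preserves the total mass. It is a version of probabilistic bisection (Horstein, 1963; Paes Leme et al., 2022), mixed over step sizes as in Koolen and van Erven (2015).

**Step 4: output.** Put $z_0=-\infty$ and $z_K=+\infty$. Using the weights of stage $i$, let

$$\tilde Q_{i,k}(X)=\operatorname{med}(z_{k-1},z_k^*,z_k).$$

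The estimator $\hat Q_k(X)$ is the lower median of $\tilde Q_{1,k}(X),\dots,\tilde Q_{n,k}(X)$. The fitted quantiles never cross. They need not be linear in $\boldsymbol a$.

### 2.3 Estimation at a Prescribed Level

Fix a level $k$ and put $j_*=\lceil\log_2(K+1)\rceil$. For each $j=1,\dots,j_*$, with $J=2^j$, run Step 2 separately on the windows $\{k-J,\dots,k-1\}$ and $\{k+1,\dots,k+J\}$. Call their middle cuts $z_{J/2}$ the *window statistics*, and denote them by $z_j^-$ and $z_j^+$. If the lower window is not contained in $\{1,\dots,K\}$, set $z_j^-=-\infty$. If the upper one is not, set $z_j^+=+\infty$.

Starting from $z^{(0)}=z_k^*$, define

$$z^{(j)}=\operatorname{med}\big(z_j^-,z^{(j-1)},z_j^+\big),\qquad j=1,\dots,j_* .\tag{4}$$

The estimator $\check Q_k(X)$ is the lower median of $z^{(j_*)}$ over the $n$ stages.

## 3 Convergence Rates

All bounds hold in finite samples, and $c$ and $C$ denote positive universal constants. We use the following conditions.

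**A1.** For each $k\le K$ there is $g_k^*\in\mathcal L_{S_k}$ with $F(g_k^*(X)\mid X)=\tau_k$ almost surely. The set $S_k$ has at most $s$ elements, from at most $s_0$ curves, where $1\le s_0\le m$ and $s_0\le s\le s_0N$.

**A2.** $\|\boldsymbol a\|_2\le M$ almost surely.

**A3.** Given $X$, the response has a density that is at most $L$.

**A4.** For each $k\le K$ there are a conditional $\tau_k$-quantile $Q_k(X)$ and a vector $\boldsymbol\theta_k$ with $\|\boldsymbol\theta_k\|_2\le R$ such that $E|L(\boldsymbol a^T\boldsymbol\theta_k-Q_k(X))|^4\le\zeta^4$.

Condition A1 is just the sparse form of (1) at $K$ levels, with slopes and supports that may vary with the level. It places no restriction on moments, on the covariance of the curves, or on the conditional law between the modelled quantiles. Conditions A2–A4 are needed only for the polynomial-time algorithm. The first theorem needs no condition.

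**Theorem 3.1.** *For any distribution of $(X,y)$, let*

$$\epsilon_k^2=\min_S\ \inf_{g\in\mathcal L_S}\Big\{\mathcal R_k(g)+\frac{\operatorname{pen}(S)}n\Big\}.$$

*Then*

$$\frac1K\sum_{k=1}^KE\,\mathcal R_k(\hat Q_k)\le\frac CK\sum_{k=1}^K\Big(\epsilon_k^2+\frac{\epsilon_k}K\Big).$$

This covers slopes with infinite wavelet expansions. Suppose that A3 holds, that $\log N\lesssim\log n$, and that:

- model (1) holds at the $K$ levels, with at most $s_0$ nonzero slopes at each;
- $E(\int\boldsymbol x^T\boldsymbol f)^2\lesssim\sum_l\|f_l\|_2^2$ whenever $\boldsymbol f$ has at most $s_0$ nonzero components;
- for every $j\le n$, each slope is within $L^2$ distance $O(j^{-\nu})$ of a combination of at most $j$ of the first $N$ wavelets.

Keeping $j$ coefficients per slope gives $\mathcal R_k(g)\lesssim L^2s_0j^{-2\nu}$. For fixed $L$, the choice $j\asymp(n/\log n)^{1/(2\nu+1)}$ yields

$$\epsilon_k^2\lesssim s_0\Big(\frac{\log n}n\Big)^{2\nu/(2\nu+1)}+\frac{s_0\log(em/s_0)+q\log n}n .$$

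The estimator does not need to know $\nu$, $s_0$ or $L$.

For the minimax statement, put

$$H_0=s_0\log\frac{em}{s_0}+s\log\frac{es_0N}s,\qquad H=H_0+(1+q+s)\log(en),$$

$$\Psi(x)=\min\Big\{1,\ \frac xn+\frac1K\sqrt{\frac xn}\Big\}.$$

**Theorem 3.2.** *Let $q\ge1$, and let $\mathcal P$ be the class of distributions satisfying A1. Then*

$$c\,\Psi(H_0)\le\inf_{\hat g_1,\dots,\hat g_K}\ \sup_{P\in\mathcal P}\ \frac1K\sum_{k=1}^KE\,\mathcal R_k(\hat g_k)\le C\,\Psi(H).$$

*The upper bound is attained by $\hat Q_1,\dots,\hat Q_K$. The lower bound holds even if all levels share the same slopes and A3 holds with $L=2$.*

If $q\le s$, the two sides differ by at most a factor of order $\log(en)$. If also $s_0N/s$ is at least a fixed positive power of $n$, they agree up to a constant. The subclass with common slopes is the model behind composite quantile regression. Thus a fixed number of levels gives the slow rate in the worst case, while about $\sqrt{n/H}$ levels give the fast rate $H/n$.

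The whole conditional distribution can be estimated at the fast rate too. Let $\hat F(\cdot\mid X)$ put mass $1/K$ at each $\hat Q_k(X)$. For continuous $F$, the usual formula for the Cramér–von Mises statistic gives

$$\int(\hat F-F)^2dF\le\frac2K\sum_k\delta_k(\hat Q_k)^2+\frac1{K^2}.$$

Under A1 with $K\ge\sqrt n$, the expectation of this distance is at most $CH/n$.

**Theorem 3.3.** *Under A1, for every $k\le K$,*

$$E\,\mathcal R_k(\check Q_k)\le C\Big\{\frac{H\log(2K)}n+\frac1K\sqrt{\frac Hn}\Big\}.$$

*If $q\ge1$, every estimator $\hat g$ satisfies $\sup_{P\in\mathcal P}E\,\mathcal R_k(\hat g)\ge c\,\tau_k^2(1-\tau_k)^2\,\Psi(H_0)$.*

So the validity of the model at other levels improves the rate even for a user who wants only the median, or the endpoints of one prediction interval.

**Theorem 3.4.** *Assume A2–A4. Put $\Lambda=\log(e+nLMR)$, and let $\epsilon$ satisfy $\max(d\Lambda/n,\zeta^2)\le\epsilon^2\le1$. For every $k\le K$, the randomized estimator $\bar Q_k$ of Section 4 satisfies*

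$$E\,\mathcal R_k(\bar Q_k)\le C\Lambda\log(2K)\Big(\epsilon^2+\frac\epsilon K\Big).$$

*It uses $n$ observations and the values $L,M,R,\epsilon$. It can be fitted and evaluated in a number of real arithmetic operations polynomial in $n$, $d$, $K$ and $\Lambda$.*

When $\zeta=0$, the bound is $d/n+K^{-1}\sqrt{d/n}$ up to logarithms. For $1\le q\le mN$ and levels bounded away from 0 and 1, this is optimal up to logarithms. Indeed, when $s=mN$, the laws used in our lower bound satisfy A2–A4 with $\zeta=0$, $L=M=2$ and $R=\sqrt d+\log K$.

Now take fixed $m,q,L,M,R$, curves bounded in $L^2$, and slopes whose wavelet truncation error is $O(N^{-\nu})$. We may choose $\epsilon^2\asymp N\log n/n+N^{-2\nu}$. Once $K\ge1/\epsilon$, we recover, in coverage error and up to logarithms, the rate stated by Yu et al. (2017). No eigenvalue condition, homoscedasticity or density lower bound is needed.

## 4 Implementations

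The set $\mathcal G$ is exponentially large. In this section we replace the rank losses by weighted check losses, so that all the distributions involved are log-concave. Sampling from log-concave exponential weights was used by Narayanan and Rakhlin (2010). Reweighted absolute losses were used by Diakonikolas et al. (2021) for regression with Massart noise. Our weights are determined by which fitted quantiles might cross.

### 4.1 A Polynomial-Time Algorithm

Consider a window of $J\ge1$ levels. Each level carries a distribution $\Pi_{i,k}$ on the ball $\|\boldsymbol\theta\|_2\le R$, starting from the uniform one. Given $X$, let $\mu_k$ and $\sigma_k$ be the mean and standard deviation of $\boldsymbol a^T\boldsymbol\theta$ under $\Pi_{i,k}$. Compute approximations satisfying

$$|\hat\mu_k-\mu_k|\le\sigma_k/12,\qquad \sigma_k/2\le\hat\sigma_k\le\sigma_k .\tag{5}$$

Put

$$r_0=\epsilon/L,\qquad r_k=r_0+\hat\sigma_k/12,\qquad I_k=[\hat\mu_k-r_k,\ \hat\mu_k+r_k].$$

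Write $l\sim k$ if $l\ne k$ and $I_l\cap I_k\neq\emptyset$. At $X=X_i$, update by

$$\omega_k=\frac\epsilon{r_k}+h\sum_{l\sim k}\frac1{r_k+r_l},\qquad d\Pi_{i+1,k}\propto\exp\{-c_0\,\omega_k\,\rho_{\tau_k}(y_i-\boldsymbol a_i^T\boldsymbol\theta)\}\,d\Pi_{i,k}.\tag{6}$$

Here $\rho_\tau(x)=x(\tau-1\{x<0\})$, and $c_0$ is a small universal constant.

The window statistic is now a median of $\hat\mu_1,\dots,\hat\mu_J$. The estimator $\bar Q_k$ is formed from these statistics as in Section 2.3. The starting value $z^{(0)}$ is the statistic of the one-level window $\{k\}$.

Each $\Pi_{i,k}$ has a density proportional to $e^{-V}$ on a ball, where $V$ is explicit, convex and $CnLM/\epsilon$-Lipschitz. Such a density can be sampled to inverse polynomial accuracy in total variation in time polynomial in $n,d,K,\Lambda$ (Lovász and Vempala, 2007). Log-concave variables have bounded kurtosis, so polynomially many draws give (5) with inverse polynomial failure probability. Fitting, together with evaluation at one new point, needs $O(nK)$ such computations. We choose the accuracy so that all of them succeed with probability at least $1-1/n$.

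### 4.2 Selection of Tuning Parameters

The estimators of Section 2 need only $K$. If (1) is believed at all levels, $K\asymp\sqrt n$ is enough. The algorithm above also needs $L$, $M$, $R$ and $\epsilon$. When $\zeta=0$, take $\epsilon^2=d\Lambda/n$. Overestimating $L$, $M$ or $R$ by powers of $n$ then changes the bound only by a constant factor.

## 5 An Example

Ordinary quantile regression does not share these guarantees, even for a bounded and well-conditioned design. Let $u$ be Bernoulli$(1/2)$, let $w$ be a random sign, and let $\varepsilon$ be uniform on $[-1,1]$, all independent. Take one wavelet coefficient $v$ and $n$ observations, with

$$v=w\Big(u+\frac{1-u}{2n}\Big),\qquad y=\{u+(1-u)n^{-3}\}\,\varepsilon .$$

Every conditional quantile is linear in $\boldsymbol a=(1,u,v)^T$. With odd $K\asymp\sqrt n$, Theorem 3.4 gives an error of $O(\log^3n/n)$ at the median.

Let $(\hat\theta_0,\hat\theta_1,\hat\theta_2)$ minimize the sum of absolute residuals. Moving in the direction $(0,\frac12,\pm\frac12)$ changes the fitted value in one of the two cells with $u=1$ at unit speed and leaves the other fixed. It changes the total loss from $u=0$ at speed at most $1/4$. Hence the fitted values in the two cells with $u=1$ are sample medians of those cells, and $\sqrt n\,\hat\theta_2$ has a nondegenerate normal limit.

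The two fitted values with $u=0$ differ by $|\hat\theta_2|/n$, which exceeds $2n^{-3}$ with probability tending to one. One of them then lies outside the conditional support. The coverage error is $1/2$ on a quarter of the population, so its mean square is at least $1/16$.

## 6 Discussion

When the conditional density is unrestricted, the number of levels at which the quantile model holds determines the attainable coverage rate. The proofs of Lemmas 2 and 3 do not use linearity. They apply to any finite set of candidates with a prior, and hence to other model classes.

Three questions remain open. We do not know whether the sparse rate can be attained in polynomial time. We do not know whether the factor $\log(2K)$ at a prescribed level is necessary. Finally, an efficient estimator might exist with no dependence on $L$, $M$ and $R$.

## 7 Appendix

We write $F(z)$ for $F(z\mid X)$, with $F(-\infty)=0$ and $F(\infty)=1$. For a quantity computed at stage $i$ and evaluated at $X_i$, the symbol $\bar E$ denotes its expectation averaged over $i\le n$. The symbol $\bar P$ denotes the corresponding averaged probability.

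Since $F$ is monotone, the coverage error of a median of $n$ numbers is no larger than that of at least half of them. Also, $X_i$ is independent of the weights of stage $i$. Hence the risk of each final estimator is at most twice $\bar E$ of the squared coverage error of its stage-$i$ version. It suffices to bound the latter.

### 7.1 Three Lemmas

**Lemma 1.** *Every $g\in\mathcal G_S$ has $\log(1/\pi(g))\le2\operatorname{pen}(S)$. For a fixed $g^*\in\mathcal L_S$, the candidate $g\in\mathcal G_S$ with the same pilot pattern satisfies*

$$E\,|F(g(X))-F(g^*(X))|\le C\operatorname{pen}(S)/n .$$

*Proof.* Put $D=1+q+|S|$. The sets $\{(X,y):y\le g(X)\}$ with $g\in\mathcal L_S$ form a class of VC dimension at most $D$. By Sauer's lemma they produce at most $(n+1)^D\le(en)^D$ patterns on $n$ points.

Hence there are at most $e^{\operatorname{pen}}$ candidates with given values of $(s_0,s)$. Since $\operatorname{pen}\ge s_0+s+1$, the normalizing constant of $\pi$ is at most $\sum_{s_0,s\ge0}e^{-s_0-s-1}<1$. This proves the first claim.

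Given the pilot sample, $E_X|F(g(X))-F(g^*(X))|$ is the probability of the symmetric difference of the two associated sets. By Blumer et al. (1989), the probability that some set in the class agrees with that of $g^*$ on the pilot sample, yet differs from it on probability more than $t$, is at most $2(2n+1)^D2^{-nt/2}$. Integrating over $t$ gives $CD\log(en)/n$. ∎

**Lemma 2.** *Run Step 2 on any window. Put $F_b=F(z_b)$ and*

$$\phi_b=\sum_{k=b+1}^J(F_b-\tau_k)_++\sum_{k=1}^b(\tau_k-F_b)_+ .$$

*For fixed sets $S_k$, let $g_k\in\mathcal G_{S_k}$ depend only on the pilot sample, and write $\delta_k=\delta_k(g_k)$. Then*

$$\bar E\,h\sum_{b=1}^{J-1}\phi_b\le\frac4n\sum_{k=1}^J\operatorname{pen}(S_k)+\bar E\,h\sum_{k=1}^J\sum_{b=1}^{J-1}\delta_k\,1\{|F_b-\tau_k|\le\delta_k\}.$$

*Proof.* Fix a stage and omit its index. Draw $g$ from $p_k$, draw $U_k$ uniformly from the interval of $g$, and put $\kappa_k=\lceil U_k\rceil$. Let $E_k$ denote expectation over these draws.

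The laws of $U_1,\dots,U_J$ sum to Lebesgue measure on $(0,J]$. Therefore $\sum_kE_kf(\kappa_k)=\sum_kf(k)$ for every function $f$. Moreover, $A_b(g)$ is the conditional probability of $\kappa_k>b$ given $g$. It follows that

$$\sum_k\big(E_kA_b(g)-1\{b<k\}\big)=0,\qquad\sum_b\big(E_kA_b(g)-1\{b<k\}\big)=E_k\kappa_k-k .$$

By the first identity, the terms of (2) involving $y$ cancel in $\sum_kE_k\ell_k$. Using $\tau_k=\tau_0+kh$, and taking $f(k)=k$ and then $f(k)=k^2$, we obtain

$$\sum_kE_k\ell_k=-h\sum_k\tau_k(E_k\kappa_k-k)=h^2\sum_k(k^2-kE_k\kappa_k)=\frac{h^2}2\sum_kE_k(\kappa_k-k)^2 .\tag{7}$$

On the other hand,

$$|\ell_k(g)|\le h\sum_b|A_b(g)-1\{b<k\}|=h\,E_k\big(|\kappa_k-k|\ \big|\ g\big)\le1 .$$

By Jensen's inequality and (7), $\sum_kE_k\ell_k^2\le2\sum_kE_k\ell_k$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,

$$\sum_k\log E_ke^{-\ell_k/2}\le-\frac12\sum_kE_k\ell_k+\frac14\sum_kE_k\ell_k^2\le0 .$$

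So at every stage the product of the $J$ normalizing constants in (2) is at most one. Since $\prod_kp_{n+1,k}(g_k)\le1$, for every data sequence we have

$$-\sum_{i=1}^n\sum_k\ell_{i,k}(g_k)\le2\sum_k\log\frac1{\pi(g_k)}\le4\sum_k\operatorname{pen}(S_k).\tag{8}$$

Given the past and $X_i$, the expectation of $-\ell_{i,k}(g_k)$ is

$$h\sum_b(F_b-\tau_k)\big(1\{b<k\}-1\{F_b<\tau_k\}\big)+h\sum_b(F_b-\tau_k)\big(1\{F_b<\tau_k\}-A_b(g_k)\big).$$

Summed over $k$, the first part equals $h\sum_b\phi_b$.

For the second part, note that $A_b(g_k)>0$ implies $g_k(X)\ge z_b$, and $A_b(g_k)<1$ implies $g_k(X)\le z_b$. A nonzero summand therefore requires $F_b$ to lie between $\tau_k$ and $F(g_k(X))$. Each summand is thus at least $-\delta_k1\{|F_b-\tau_k|\le\delta_k\}$. Taking expectations in (8) finishes the proof. ∎

**Lemma 3.** *For a fixed $S$, let $g\in\mathcal G_S$ depend only on the pilot sample. Then*

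$$\bar E\,|F(z_k^*)-\tau_k|\le2E\,\delta_k(g)+C\sqrt{\operatorname{pen}(S)/n}.$$

*Proof.* We may assume $\operatorname{pen}(S)\le n$. We have $w_{n+1,k}(g,\lambda)\le1$, and $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$. So (3) gives

$$-\lambda\sum_i(1\{y_i\le z^*_k\}-\tau_k)\chi(g)\le\log\frac n{\pi(g)}+n\lambda^2\le3\operatorname{pen}(S)+n\lambda^2 .$$

If $|F(z_k^*)-\tau_k|>\delta_k(g)$, then $\chi(g)=-\operatorname{sign}(F(z_k^*)-\tau_k)$. Since $|\chi|\le1$, in all cases

$$-(F(z_k^*)-\tau_k)\chi(g)\ge|F(z_k^*)-\tau_k|-2\delta_k(g).$$

Take expectations and choose $\lambda=\lfloor\sqrt{n\operatorname{pen}(S)}\rfloor/(2n)$. ∎

### 7.2 Proof of Theorem 3.1

Choose $S_k$ and $g_k^*\in\mathcal L_{S_k}$ with $\mathcal R_k(g_k^*)+\operatorname{pen}(S_k)/n\le2\epsilon_k^2$. Let $g_k$ be the candidate from Lemma 1, and put $\delta_k=\delta_k(g_k)$. Since $|F(g_k)-F(g_k^*)|\le1$, that lemma gives $E\delta_k^2\le C\epsilon_k^2$, and hence $E\delta_k\le C\epsilon_k$.

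Apply Lemma 2 to the full window. Let $\Delta_b$ be the distance from $F_b$ to $[\tau_b,\tau_{b+1}]$, so that $\Delta_0=\Delta_K=0$. Since $0\le F_b\le1$,

$$h\phi_b=h\sum_{j\ge0}(\Delta_b-jh)_+\ge\tfrac12(\Delta_b^2+h\Delta_b).$$

The inequality holds because the trapezoidal rule overestimates the integral of a convex function.

Split the pairs $(k,b)$ with $|F_b-\tau_k|\le\delta_k$ into two kinds.

- If $\Delta_b\le4\delta_k$, then $[\tau_b,\tau_{b+1}]$ is within $5\delta_k$ of $\tau_k$. For fixed $k$ there are at most $10\delta_k/h+2$ such $b$. They contribute at most $10\delta_k^2+2h\delta_k$ to the last term in Lemma 2.
- If $\Delta_b>4\delta_k$, then $|F_b-\tau_k|<\Delta_b/4$. For fixed $b$ there are at most $\Delta_b/(2h)+1$ such $k$, each contributing at most $h\Delta_b/4$. Their total is at most $(\Delta_b^2+h\Delta_b)/4$.

Absorbing the second kind into the left side gives

$$\bar E\sum_b\Delta_b^2\le C\sum_k(\epsilon_k^2+h\epsilon_k).\tag{9}$$

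By monotonicity, $F(\tilde Q_{i,k})=\operatorname{med}(F_{k-1},F(z_k^*),F_k)$. Projecting each $F_b$ onto $[\tau_b,\tau_{b+1}]$ changes this median by at most $\max(\Delta_{k-1},\Delta_k)$. After the projection, the two outer arguments enclose $\tau_k$ and lie within $h$ of it. Therefore

$$\delta_k(\tilde Q_{i,k})\le\min\{h,|F(z_k^*)-\tau_k|\}+\max(\Delta_{k-1},\Delta_k),$$

and so

$$\delta_k(\tilde Q_{i,k})^2\le2h|F(z_k^*)-\tau_k|+2\Delta_{k-1}^2+2\Delta_k^2 .$$

Sum over $k$ and apply Lemma 3 and (9). ∎

### 7.3 Proof of Theorem 3.2

Under A1 we have $\epsilon_k^2\le H/n$, and all risks are at most one. The upper bound follows from Theorem 3.1.

For the lower bound we construct one prior on $\mathcal P$ under which, for every $k$, the Bayes risk at level $k$ is at least

$$c\,\tau_k^2(1-\tau_k)^2\,\Psi(H_0).\tag{10}$$

Averaging over $k$ then proves the theorem.

*The design.* Let $Z$ be uniform on $B$ cells. We make $\boldsymbol v$ a function of $Z$, which also determines $Z$, such that every binary function of $Z$ is a linear function allowed by A1.

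Take $s$ disjoint groups of $t=\lfloor s_0N/s\rfloor$ coordinates from the first $s_0$ curves. Give each group its own $\lfloor\log_2(t+1)\rfloor$ cells. Let coordinates of the group be the indicators of the nonempty subsets of these cells, and set all unused coordinates to zero. Any binary function of $Z$ then uses at most one coordinate per group.

Alternatively, make the same construction with $s_0$ groups, each consisting of the first coefficients of $\lfloor m/s_0\rfloor$ different curves. One of the two constructions has at least $cH_0$ cells. After discarding cells if necessary, $c\min(H_0,n)\le B\le n$.

*Reduction to two points.* We use Assouad's argument. Let $\xi$ be uniform on $\{0,1\}^B$. Condition on the cell of the test point and on all other bits of $\xi$. Suppose the two remaining laws of the sample have Kullback–Leibler divergence at most $1/4$, and hence total variation distance at most $1/2$. Suppose also that the two conditional distribution functions at the test point satisfy

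$$(F^0(z)-\tau_k)^2+(F^1(z)-\tau_k)^2\ge\Gamma\quad\text{for all }z .$$

Then the conditional Bayes risk is at least $\Gamma/4$.

*The case $h<\sqrt{B/n}$.* Let $y=\eta\,\xi_Z+\varepsilon$, where $\varepsilon$ is standard logistic and $\eta=\frac12\sqrt{B/n}$. The negative log density of $\varepsilon$ has second derivative at most $1/2$. So the divergence between the two sample laws is at most $(2n/B)\eta^2/4=1/8$.

Any $z$ is at least $\eta/2$ away from one of the two $\tau_k$-quantiles. Within that distance of a quantile, the density is at least $e^{-1/4}\tau_k(1-\tau_k)$. Hence we may take $\Gamma=c\,\tau_k^2(1-\tau_k)^2B/n$, which gives (10).

*The case $h\ge\sqrt{B/n}$.* Divide $[0,1]$ into $2K+1$ consecutive intervals of equal length, $T_0,G_1,T_1,\dots,G_K,T_K$. Put $\varrho_k=h\tau_k(1-\tau_k)$ for $0\le k\le K+1$. Then $\varrho_k\le h/4$ and $|\varrho_k-\varrho_{k+1}|\le h^2$. Define three laws, each uniform within every interval:

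| Law | Mass of $G_k$ | Mass of $T_k$ |
|---|---|---|
| $P^\circ$ | $0$ | $h$ |
| $P^0$ | $\varrho_k$ | $h-\varrho_k$ |
| $P^1$ | $\varrho_k$ | $h-\varrho_{k+1}$ |

All three densities are at most 2. The distribution function of $P^0$ equals $\tau_k$ at the left end of $G_k$, and that of $P^1$ equals $\tau_k$ at the right end. That of $P^\circ$ equals $\tau_k$ throughout $G_k$.

Let $p=\sqrt{B/n}/(8h)\le1/8$. Let the scalar covariate $u_1$ be uniform on a finite subset of $[0,1]$, independently of $Z$, and set the other scalar covariates to zero. As part of the prior, mark each possible value of $u_1$ independently with probability $p$. Given $X$, draw $y$ from

$$P^{\xi_Z}\ \text{ if $u_1$ is marked},\qquad(1-p)P^\circ+pP^{\xi_Z}\ \text{ otherwise}.$$

For every marking, the unique conditional $\tau_k$-quantile is the left end of $G_k$ plus $\xi_Z/(2K+1)$. So A1 holds with common slopes.

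Take so many possible values of $u_1$ that the $2n$ sample values and the test value are distinct with probability at least $1/2$. Condition on such distinct values. Their marks are then independent. After averaging over the sample marks, each response has law $(1-p')P^\circ+p'P^{\xi_Z}$ with $p'=2p-p^2\le2p$, independently of the mark of the test point.

Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, the two sample laws have divergence at most

$$\frac{2n}B\sum_{k=0}^K\frac{p'^2(\varrho_k-\varrho_{k+1})^2}{h/2}\le\frac{16np^2h^2}B=\frac14 .$$

With probability $p$ the test point is marked, and its two possible laws are $P^0$ and $P^1$. On $G_k$ we have $F^0-F^1=\varrho_k$. To the left of $G_k$ we have $F^1\le\tau_k-\varrho_k$, and to the right $F^0\ge\tau_k+\varrho_k$. So we may take $\Gamma=\varrho_k^2/2$. The Bayes risk is at least

$$\frac{p\varrho_k^2}{16}=\frac1{128}\,\tau_k^2(1-\tau_k)^2\,h\sqrt{B/n},$$

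which gives (10). ∎

### 7.4 Proof of Theorem 3.3

The lower bound is (10). For the upper bound, say that a window statistic $\tilde z$ *fails* if $F(\tilde z)\notin[\tau_0,\tau_{J+1}]$, in the numbering of its window.

**Lemma 4.** *Suppose $\bar E|F(z^{(0)})-\tau_k|\le\Gamma_1$, and that each window of size $J$ used in (4) fails with $\bar P$-probability at most $\Gamma_2/(Jh)^2$. Then*

$$\bar E\,(F(z^{(j_*)})-\tau_k)^2\le3h\Gamma_1+18j_*\Gamma_2 .$$

*Proof.* Call step $j$ good if

$$\tau_k-(2^j+1)h\le F(z_j^-)\le\tau_k\le F(z_j^+)\le\tau_k+(2^j+1)h .$$

The values $\pm\infty$ assigned to missing windows satisfy these inequalities. So step $j_*$ is always good, and step $j$ is bad with probability at most $2\Gamma_2/(2^jh)^2$.

A good step does not increase the coverage error, and leaves it at most $(2^j+1)h$. If all steps are good, the final error is at most $\min\{3h,|F(z^{(0)})-\tau_k|\}$. If the last bad step is $j$, the final error is at most $(2^{j+1}+1)h\le3\cdot2^jh$. The squared final error is therefore at most

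$$3h\,|F(z^{(0)})-\tau_k|+9\sum_j(2^jh)^2\,1\{\text{step $j$ is bad}\}.$$

Take expectations. ∎

Under A1, Lemma 1 gives candidates with $E\delta_l(g_l)\le CH/n$ at every level $l$. Since $(J-1)h\le1$, Lemma 2 yields $\bar E\,h\sum_b\phi_b\le CJH/n$ for every window.

If $F(z_{J/2})>\tau_{J+1}$, then $F_b>\tau_{J+1}$ for all $b\ge J/2$, and so $\phi_b\ge h(J-b)(J-b+1)/2$ for these $b$. Summing gives $h\sum_b\phi_b\ge h^2J^3/48$. The case $F(z_{J/2})<\tau_0$ is symmetric.

By Markov's inequality we may take $\Gamma_2=CH/n$. By Lemma 3, and because coverage errors are at most one, we may take $\Gamma_1=C\sqrt{H/n}$. Lemma 4 completes the proof. ∎

### 7.5 Proof of Theorem 3.4

We may assume that (5) always holds. Indeed, replacing each failed approximation by the exact values changes the output with probability at most $1/n\le\epsilon^2$, and the loss is at most one.

We use three facts about a log-concave random variable $Z$ with mean $\mu$ and standard deviation $\sigma$ (Lovász and Vempala, 2007, Section 5):

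- each side of $\mu$ has probability at least $1/e$;
- the density is at most $1/\sigma$;
- $P(|Z-\mu|>t\sigma)\le e^{1-t}$ for all $t>0$.

Fix a window. At a given stage and covariate value, define

$$\mathcal E_k(z)=\int_{Q_k}^z(F(w)-\tau_k)\,dw,\qquad e_k=\max_{|z-\hat\mu_k|\le2r_k}\mathcal E_k(z),$$

$$D_k=h\,\#\{l:l\sim k\},\qquad W=\sum_k\omega_ke_k .$$

The function $\mathcal E_k$ is the conditional excess check risk, and it is convex and nonnegative. From (6),

$$\omega_kr_k\le\epsilon+D_k\le2 .\tag{11}$$

We bound $W$ from below in two ways, and then bound $\bar EW$ from above.

*Step 1: overlaps make $W$ large.* Let $k<l$ with $l\sim k$, and take $z\in I_k\cap I_l$. Since the excess risks are nonnegative,

$$\mathcal E_k(z+r_k)\ge\int_{z-r_l}^{z+r_k}(F-\tau_k),\qquad\mathcal E_l(z-r_l)\ge\int_{z-r_l}^{z+r_k}(\tau_l-F).$$

Adding these gives $e_k+e_l\ge(l-k)h(r_k+r_l)$. Any $t$ distinct nonzero integers have absolute values summing to at least $t^2/4$. Hence

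$$W\ge h\sum_{k<l,\ l\sim k}\frac{e_k+e_l}{r_k+r_l}\ge\frac{h^2}2\sum_k\sum_{l\sim k}|l-k|\ge\frac18\sum_kD_k^2 .\tag{12}$$

*Step 2: failure makes $W$ large.* Put $h_0=\min(h,\epsilon)$ and $f=\sum_l1_{I_l}/(2r_l)$. The average of $f$ over $I_k$ is

$$\sum_l\frac{|I_k\cap I_l|}{4r_kr_l}\le\frac1{2r_k}+\sum_{l\sim k}\frac1{r_k+r_l}\le\frac{\omega_k}{h_0}.$$

By Jensen's inequality, $h_0/\omega_k\le(2r_k)^{-1}\int_{I_k}dw/f(w)$.

For any $z$ and any $w\in I_k$, we have $|w-z|+r_0\le|\hat\mu_k-z|+2r_k$. All the $I_k$ lie in $[-2MR-r_0,\,2MR+r_0]$, and $\epsilon\ge n^{-1/2}$. Summing over $k$ therefore gives

$$\sum_k\frac{h_0}{\omega_k(|\hat\mu_k-z|+2r_k)}\le\int_{\bigcup_kI_k}\frac{dw}{|w-z|+r_0}\le2\log\Big(2+\frac{2MR}{r_0}\Big)\le C\Lambda .\tag{13}$$

Suppose the window statistic satisfies $F(\tilde z)>\tau_{J+1}$. At least $J/2$ indices have $\hat\mu_k\ge\tilde z$, and at least $J/4$ of these also have $\tau_{J+1}-\tau_k\ge Jh/4$. For each such index,

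$$e_k\ge\mathcal E_k(\hat\mu_k+2r_k)\ge\frac{Jh}4\,(|\hat\mu_k-\tilde z|+2r_k).$$

Apply the Cauchy–Schwarz inequality over these indices, together with (13). The case $F(\tilde z)<\tau_0$ is symmetric, so

$$W\ge c\,J^3hh_0/\Lambda\quad\text{whenever the window statistic fails}.\tag{14}$$

For $J=1$, moving from $\hat\mu_1$ by $2r_1$ away from the quantile gives directly

$$W=\epsilon\,e_1/r_1\ge2\epsilon\,|F(\hat\mu_1)-\tau_1| .\tag{15}$$

*Step 3: comparison with the mean excess risk.* Let $\langle\mathcal E_k\rangle$ be the mean of $\mathcal E_k(\boldsymbol a^T\boldsymbol\theta)$ under $\Pi_{i,k}$. The variable $\boldsymbol a^T\boldsymbol\theta$ is log-concave. If $|z-\mu_k|\le\sigma_k/4$, each half-line starting at $z$ has probability at least $1/e-1/4>1/9$. By convexity, $\mathcal E_k\ge\mathcal E_k(z)$ on one of them. So $\mathcal E_k(z)\le9\langle\mathcal E_k\rangle$.

By A3, $\mathcal E_k'$ is $L$-Lipschitz. Hence $(\mathcal E_k')^2\le2L\mathcal E_k$, and

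$$\mathcal E_k(z+w)\le2\mathcal E_k(z)+Lw^2 .$$

By (5), every point within $2r_k$ of $\hat\mu_k$ is within $2r_0$ of $[\mu_k-\sigma_k/4,\,\mu_k+\sigma_k/4]$. Thus $e_k\le18\langle\mathcal E_k\rangle+4Lr_0^2$. With (11), this gives

$$W\le18\sum_k\omega_k\langle\mathcal E_k\rangle+4\epsilon\sum_k(\epsilon+D_k).\tag{16}$$

*Step 4: the exponential weights bound.* By (5) and (11),

$$c_0\omega_k\sigma_k\le24c_0(\epsilon+D_k)\le\tfrac12$$

for small $c_0$. The check loss is 1-Lipschitz, so its centred value under $\Pi_{i,k}$ is at most $|\boldsymbol a^T\boldsymbol\theta-\mu_k|+\sigma_k$ in absolute value. Using $e^x\le1+x+x^2e^{|x|}/2$ and the tail bound, the logarithm of the normalizing constant in (6) is at most

$$-c_0\omega_k\int\rho_{\tau_k}(y_i-\boldsymbol a_i^T\boldsymbol\theta)\,d\Pi_{i,k}+Cc_0^2(\epsilon^2+D_k^2).$$

Let $\Pi_k^*$ be uniform on the ball with centre $(1-\varsigma)\boldsymbol\theta_k$ and radius $\varsigma R$, where $\varsigma=\min\{1,r_0/(2MR)\}$. This ball lies in the support of $\Pi_{1,k}$, and its prior mass is

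$$\varsigma^d\ge e^{-Cd\Lambda}\ge e^{-Cn\epsilon^2}.$$

The product of the $n$ normalizing constants at level $k$ is the prior mean of $\exp\{-c_0\sum_i\omega_{i,k}\,\rho_{\tau_k}(y_i-\boldsymbol a_i^T\boldsymbol\theta)\}$. Restricting to the small ball and using Jensen's inequality, its logarithm is at least

$$-Cn\epsilon^2-c_0\sum_i\omega_{i,k}\int\rho_{\tau_k}(y_i-\boldsymbol a_i^T\boldsymbol\theta)\,d\Pi_k^* .$$

Compare the two bounds and take expectations. Only bounded differences of check losses occur, and $\omega_{i,k}$ is chosen before $y_i$ is seen. We obtain

$$\bar E\,\omega_k\langle\mathcal E_k\rangle\le\bar E\,\omega_k\int\mathcal E_k(\boldsymbol a^T\boldsymbol\theta)\,d\Pi_k^*+\frac{C\epsilon^2}{c_0}+Cc_0\,\bar E(\epsilon^2+D_k^2),\tag{17}$$

where $C$ does not depend on $c_0$.

Put $b_k=L|\boldsymbol a^T\boldsymbol\theta_k-Q_k|$, so that $Eb_k^4\le\epsilon^4$. On the small ball, $|\boldsymbol a^T\boldsymbol\theta-Q_k|\le(\epsilon+b_k)/L$, and so $\mathcal E_k\le(\epsilon^2+b_k^2)/L$. By (11) and $r_k\ge\epsilon/L$, the first term on the right of (17) is at most

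$$\bar E\,(\epsilon+D_k)\Big(\epsilon+\frac{b_k^2}\epsilon\Big)\le c_0\,\bar ED_k^2+\frac{C\epsilon^2}{c_0}.$$

Combining this with (16), (17) and (12) gives

$$\bar EW\le\frac{CJ\epsilon^2}{c_0}+Cc_0\,\bar E\sum_kD_k^2\le\frac{CJ\epsilon^2}{c_0}+8Cc_0\,\bar EW .$$

The mean $\bar EW$ is finite, because the weights are bounded and $\mathcal E_k(z)\le|z-Q_k|$, which is integrable by A2 and A4. Fix $c_0$ with $8Cc_0\le1/2$. Then $\bar EW\le CJ\epsilon^2$.

*Step 5: conclusion.* By (15), the first hypothesis of Lemma 4 holds with $\Gamma_1=C\epsilon$. By (14) and Markov's inequality, a window of size $J$ fails with probability at most

$$\frac{C\Lambda\epsilon^2}{J^2hh_0}\le\frac{C\Lambda(\epsilon^2+h\epsilon)}{(Jh)^2}.$$

Lemma 4 with $\Gamma_2=C\Lambda(\epsilon^2+h\epsilon)$ gives the risk bound. The running time was established in Section 4.1. ∎

## References

Belloni, A. and V. Chernozhukov (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Annals of Statistics* 39, 82–130.

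Berrisch, J. and F. Ziel (2023). CRPS learning. *Journal of Econometrics* 237. arXiv:2102.00968.

Blumer, A., A. Ehrenfeucht, D. Haussler, and M. K. Warmuth (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM* 36, 929–965.

Cai, T. T., A. R. Zhang, and Y. Zhou (2022). Sparse group lasso: optimal sample complexity, convergence rate, and statistical inference. *IEEE Transactions on Information Theory* 68, 5975–6002.

Cardot, H., C. Crambes, and P. Sarda (2005). Quantile regression when the covariates are functions. *Journal of Nonparametric Statistics* 17, 841–856.

Cesa-Bianchi, N. and G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Chai, J., J. Fan, and Y. Gu (2026). Neural generative distributional regression. arXiv:2605.02062.

Chernozhukov, V., I. Fernández-Val, and A. Galichon (2010). Quantile and probability curves without crossing. *Econometrica* 78, 1093–1125.

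*Colorful Pinball: Density-Weighted Quantile Regression for Conditional Guarantee of Conformal Prediction* (2025). arXiv:2512.24139.

Diakonikolas, I., J. Park, and C. Tzamos (2021). ReLU regression with Massart noise. arXiv:2109.04623.

Ehm, W., T. Gneiting, A. Jordan, and F. Krüger (2016). Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings. *Journal of the Royal Statistical Society B* 78, 505–562.

Horstein, M. (1963). Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory* 9, 136–143.

Kato, K. (2012). Estimation in functional linear quantile regression. *Annals of Statistics* 40, 3108–3136.

Kiyani, S., G. Pappas, and H. Hassani (2024). Conformal prediction with learned features. *International Conference on Machine Learning*.

Koenker, R. and G. Bassett (1978). Regression quantiles. *Econometrica* 46, 33–50.

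Koenker, R. and Q. Zhao (1994). L-estimation for linear heteroscedastic models. *Journal of Nonparametric Statistics* 3, 223–235.

Koolen, W. M. and T. van Erven (2015). Second-order quantile methods for experts and combinatorial games. *Conference on Learning Theory*.

Lovász, L. and S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms* 30, 307–358.

Narayanan, H. and A. Rakhlin (2010). Random walk approach to regret minimization. *Advances in Neural Information Processing Systems* 23.

Newey, W. K. and J. L. Powell (1990). Efficient estimation of linear and type I censored regression models under conditional quantile restrictions. *Econometric Theory* 6, 295–317.

Paes Leme, R., C. Podimata, and J. Schneider (2022). Corruption-robust contextual search through density updates. *Conference on Learning Theory*.

Steinwart, I. and A. Christmann (2011). Estimating conditional quantiles with the help of the pinball loss. *Bernoulli* 17, 211–225.

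Vovk, V., A. Takemura, and G. Shafer (2005). Defensive forecasting. *Artificial Intelligence and Statistics*.

Yu, D., L. Zhang, I. Mizera, B. Jiang, and L. Kong (2017). Sparse wavelet estimation in quantile regression with multiple functional predictors. arXiv:1706.02353.

Zhao, Y., R. T. Ogden, and P. T. Reiss (2012). Wavelet-based LASSO in functional linear regression. *Journal of Computational and Graphical Statistics* 21, 600–617.

Zou, H. and M. Yuan (2008). Composite quantile regression and the oracle model selection theory. *Annals of Statistics* 36, 1108–1126.
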